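# Equilibria of the Optimum Filter in Multi-User Power Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonneau, Debbah, Altman and Hjørungnes propose two equilibrium power allocations for a CDMA uplink with the optimum filter: equal received powers, and successive interference cancellation (SIC). We ask what the other equilibria are, and where these two stand among them. Users have a fixed common rate and no power cap, and they maximize bits per joule. For any number of users and any nonzero signatures, we find all pure Nash equilibria and show that each is weakly Pareto dominated by a public lottery over SIC orders. For large systems with Gaussian codes and a fixed number of independent symmetric paths, the feasible power profiles are described by one convolution inequality, and SIC is solved by a renewal function. SIC and equal received powers are then the best and the worst equilibrium for the geometric mean of the utilities. Total power behaves differently. We give a necessary and sufficient condition for SIC in order of decreasing channel energy to minimize it asymptotically. For $L$ Rayleigh paths of equal variance and target SINR $\beta$, this holds up to a load that is asymptotic to $(1+1/\beta)^2\sqrt{2\pi/L}$ as $L\to\infty$.

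## I. Introduction

In an energy-efficient power control game, each mobile chooses its power so as to deliver as many bits per joule as possible. With a linear receiver, every user aims at the same signal to interference plus noise ratio (SINR) $\beta$, and this determines the powers [2].

The optimum filter is different. Requiring the rate $\ln(1+\beta)$ for every user leaves a continuum of power allocations. Two are singled out in [1]. In the first, all users are received at the same power. In the second, the base station runs MMSE SIC, in an order given by the channel energies or drawn by an arbitrator. The two are compared with each other in [1], but not with the remaining equilibria.

There is a reason to expect the remaining equilibria to matter. On a vector channel, SIC without time sharing does not in general minimize total power [4]. We show that it is nevertheless always sufficient for bits per joule. If the arbitrator of [1] draws the order from a suitable distribution, every user does at least as well in expectation as at any given equilibrium. This holds for each realization of the codes and channels.

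In the large system we locate the best and the worst equilibrium, allowing the powers to depend on all codes and frequency responses. We also determine when SIC ordered by energy minimizes total power. This reveals a further effect of the channel hardening observed in [1]: at any fixed load, sufficiently many Rayleigh paths make this scheme strictly more expensive than joint decoding.

Sec. II reviews earlier work, Sec. III collects the tools, and Sec. IV gives the model. Asymptotic power profiles are derived in Sec. V. The finite game is solved in Sec. VI, and its extreme equilibria are found in Sec. VII. Total power is the subject of Sec. VIII, and Sec. IX evaluates the formulas. Proofs are in the Appendix.

## II. Related Work

For the scalar multiple access channel, Tse and Hanly [3] show that the power region is a contra-polymatroid whose vertices are the SIC allocations. For vector channels the region is curved, and time sharing can be needed; see Zhang, Mohseni and Cioffi [4]. Prop. 4 recovers a vertex property for vector channels by measuring powers in decibels. Its proof adapts the classical uncrossing argument for polymatroids.

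Lasaulce, Hayel, El Azouzi and Debbah [5] study bits per joule on the scalar channel. They show that all users prefer SIC to single-user decoding, and that the best order for total utility decodes the strongest user last. Suárez, Debbah, Cottatellucci and Altman [6] optimize the SIC order in large systems under rate constraints. We compare SIC with every decodable allocation.

Large-system SIC is analyzed by Müller and Verdú [7]. Caire, Guemghar, Roumy and Verdú [8] optimize its power profile by linear programming. Buzzi and Poor [9] give the flat-fading SINR equation and an approximate recursion for the powers. The equation behind Prop. 2 is therefore known. Its reduction to a renewal equation, and the comparisons that follow from it, appear to be new.

The description of decodable users by submodular minimization is due to Motahari and Khandani [10].

## III. Random Matrix and Renewal Notations

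Fix $\beta>0$, and put $R=\ln(1+\beta)$ and $\theta=\beta/(1+\beta)$. Define
$$
\psi(u)=u-1+e^{-u},\qquad \kappa(s)=\frac{\beta}{e^s+\beta},\qquad J(s)=\big[R-\ln(1+\beta e^{-s})\big]_+=\int_0^{s_+}\kappa .
$$

We use the following result of Hachem, Loubaton and Najim.

**Theorem 1** ([11, Th. 4.1 and Sec. 3.4]). *Let $K=\lfloor\alpha N\rfloor$, and let $\mathbf Y$ be $N\times K$ with independent $\mathcal{CN}(0,\rho_{nk}/N)$ entries, where $0\le\rho_{nk}\le\rho_{\max}$. Then $\mathbb E\ln\det(\mathbf I+\mathbf Y\mathbf Y^H)=V(\rho)+o(N)$, with*
$$
V(\rho)=\min_{\mathbf u\in\mathbb R^N}\Big\{\sum_k\ln\Big(1+\frac1N\sum_n\rho_{nk}e^{-u_n}\Big)+\sum_n\psi(u_n)\Big\}.\tag{1}
$$

In [11], $V$ is written as $-\sum\ln t_n-\sum\ln\tilde t_k-\frac1N\sum\rho_{nk}t_n\tilde t_k$, where
$$
1/t_n=1+\tfrac1N\textstyle\sum_k\rho_{nk}\tilde t_k,\qquad 1/\tilde t_k=1+\tfrac1N\textstyle\sum_n\rho_{nk}t_n .
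$$
With $t_n=e^{-u_n}$, these are the critical point equations of the strictly convex function in (1), and the values agree. In particular, the minimizer lies in $[0,\ln(1+\alpha\rho_{\max})]^N$. The error is uniform in $\rho$, because the theorem applies to every sequence of profiles.

Write $(a*b)(v)=\int_0^va(v-s)b(s)\,ds$. The function $f=-\kappa'/\theta=\kappa(1-\kappa)/\theta$ is a probability density on $[0,\infty)$. Let $r=\sum_{n\ge1}f^{*n}$ be its renewal density, which is continuous, and set
$$
X=(\psi'+r*\psi')/\theta .
$$

**Lemma 1.** *We have $0\le r\le1$. For locally bounded $m$ and locally Lipschitz $\varphi$ with $\varphi(0)=0$,*
$$
\kappa*m=\theta\varphi\iff\varphi'=m-f*m\ \text{ a.e.}\iff m=\varphi'+r*\varphi'\ \text{ a.e.}\tag{2}
$$
*The function $X$ is $C^1$, with $X(0)=0$. For $v>0$,*
$$
\kappa*X=\psi,\qquad \kappa*X'=1-e^{-v},\qquad \max\{1-\theta,\ 1-\theta^2X\}\le\theta X'<1.\tag{3}
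$$

*Proof.* See Appendix A.

We write $U=X^{-1}$ and, at load $\alpha$, $T=U(\alpha)$.

## IV. Model

### A. Finite System

User $k\in[K]=\{1,\dots,K\}$ has a nonzero received signature $\mathbf g_k\in\mathbb C^N$ and a power $P_k>0$. The noise is white Gaussian with variance $\sigma^2$. For $S\subseteq[K]$, let
$$
C_S=\ln\det\Big(\mathbf I+\sigma^{-2}\sum_{k\in S}P_k\mathbf g_k\mathbf g_k^H\Big).
$$
This is submodular in $S$. It is also convex in $(\ln P_k)_k$, because the determinant is a polynomial in the powers with nonnegative coefficients.

An allocation is *feasible* if $C_S\ge R|S|$ for all $S$. This says that the common rate $R$ lies in the capacity region.

For a decoding order $\pi$, the *SIC allocation* $\mathbf P^\pi$ gives each user an MMSE SINR of $\beta$ against the users decoded after it. Equivalently, $C_S=R|S|$ for each set $S$ formed by the last $1,2,\dots,K$ users to be decoded. By submodularity, $\mathbf P^\pi$ is feasible.

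### B. Large System

Secs. V, VII and VIII use the multipath model of [1], with $K=\lfloor\alpha N\rfloor$, $N\to\infty$ and $L$ fixed. The entries of $\mathbf g_k$ are $h_{nk}w_{nk}$. The chips $w_{nk}$ are i.i.d. $\mathcal{CN}(0,1/N)$ and independent of the channels
$$
h_{nk}=\sum_{\ell=0}^{L-1}a_{k\ell}\,e^{-2\pi\mathrm i n\ell/N}.
$$
The tap vectors are i.i.d. across users. The taps of one user are independent, and each has a symmetric law. The channel energy $E_k=\sum_\ell|a_{k\ell}|^2$ is positive and has finite mean. For $0<x<\alpha$, let $E^\uparrow(x)$ be its quantile of order $x/\alpha$, and let $E^\downarrow(x)=E^\uparrow(\alpha-x)$.

We describe an allocation by the normalized received powers $q_k$, the *levels* $y_k$, and their counting function $M$:
$$
q_k=P_kE_k/\sigma^2=\beta e^{y_k},\qquad M(v)=\tfrac1N\#\{k:y_k\le v\}.
$$

A labelling of the users is *admissible* if it depends only on the energies and on an arbitrator's randomness, the latter being independent of channels and codes. This covers the energy orders and the random order of [1].

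The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over the allocations considered. "W.h.p." means with probability tending to one.

## V. Asymptotic Power Profiles

### A. Optimum Filter

In the limit, the $2^K$ feasibility constraints reduce to an inequality that is linear in $M$.

**Proposition 1.**

*(a) Fix $u_0>0$. Every feasible allocation satisfies $\min_ky_k\ge-o(1)$ and*
$$
(\kappa*M)(u)\le\frac1N\sum_kJ(u-y_k)\le\psi(u)+o(1),\qquad0\le u\le u_0.\tag{4}
$$

*(b) Let $y:[0,\alpha]\to[0,\infty)$ be nondecreasing, and suppose that $M_y(v)=|\{x:y(x)\le v\}|$ satisfies $\kappa*M_y\le\psi$ on $[0,\infty)$. For every $\varepsilon>0$ and every admissible labelling, the levels $y(k/N)+\varepsilon$ are feasible w.h.p.*

*Proof.* See Appendix C.

The equal-power allocation of [1] is $q_k=q^+=\beta e^{y^+}$, where
$$
\min_u\{\alpha\ln(1+q^+e^{-u})+\psi(u)\}=\alpha R.\tag{5}
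$$
Indeed, let $u^+$ be the minimizer, $\beta^+=q^+e^{-u^+}$ and $\theta^+=\beta^+/(1+\beta^+)$. Then $e^{-u^+}=1-\alpha\theta^+$, and (5) becomes the equation for $\beta^+$ in [1]. By (5), $y^+\ge0$ and $\alpha J(u-y^+)\le\psi(u)$. So Prop. 1(b) applies to the constant profile $y^+$.

### B. MMSE SIC

SIC makes (4) asymptotically tight on all of $[0,T]$.

**Proposition 2.** *Take an admissible labelling and decode in the order $K,K-1,\dots,1$. The SIC allocation satisfies $\max_k|y_k-U(k/N)|=o(1)$.*

*Proof.* See Appendix D.

Each user thus needs only its energy and its rank:
$$
P_k=(1+o(1))\,\frac{\sigma^2\beta}{E_k}\,e^{U(k/N)} .
$$
The MMSE SIC formula in [1] has $\theta x$ in place of $U(x)$. It discounts each interferer using the SINR at that interferer's own decoding stage, which exceeds its SINR at the current stage. By (3), $U(x)>\theta x$ for $x>0$. Prop. 5 below shows that the formula of [1] is not feasible.

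## VI. Games and Equilibria

### A. Power Game for the Optimum Filter

In [1] the optimum filter is treated by requiring the rate $R$ for every user. We turn this requirement into a game.

User $k$ is *served* if it belongs to a set of users that can be decoded jointly while the others are treated as Gaussian noise. That is, there is a set $A\not\ni k$ such that $C_{A\cup S}-C_A\ge R|S|$ for all $S$ disjoint from $A$. Each user chooses $P_k\in(0,\infty)$. Its utility is $\gamma/P_k$ if it is served and $0$ otherwise, where the constant $\gamma>0$ is the goodput at the target rate.

**Proposition 3.** *The pure Nash equilibria are exactly the feasible allocations with $C_{[K]}=KR$.*

*Proof.* See Appendix E.

### B. Correlated Equilibrium

Every $\mathbf P^\pi$ is a Nash equilibrium, so a publicly drawn order gives a correlated equilibrium.

**Proposition 4.** *Take any $N$, any $K$ and any nonzero signatures. For every feasible $\mathbf P$ there is a probability distribution $\lambda$ on the decoding orders such that*
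$$
\sum_\pi\lambda_\pi\ln P_k^\pi\le\ln P_k\qquad\text{for all }k.\tag{6}
$$
*Under this lottery every user has expected utility at least $\gamma/P_k$. Some user gains strictly unless $\mathbf P$ is itself a SIC allocation.*

*Proof.* See Appendix F.

Consequently, every feasible allocation that maximizes total utility is a SIC allocation.

For example, take $\sigma^2=1$, $\beta=2$ and two unit signatures with squared correlation $1/2$. The SIC allocations are $(2,3)$ and $(3,2)$. The symmetric equilibrium has $P_1=P_2=\sqrt{20}-2$, so it uses less total power. Yet it gives each user $0.405\gamma$, against $0.417\gamma$ when a fair coin chooses the order.

## VII. Best and Worst Equilibria

**Proposition 5.** *Consider the large system.*

*(a) Let $\chi:\mathbb R\to\mathbb R$ be convex and nonincreasing. Every pure Nash equilibrium satisfies*
$$
\chi(y^+)-o(1)\le\frac1K\sum_k\chi(y_k)\le\frac1\alpha\int_0^\alpha\chi(U(x))\,dx+o(1).\tag{7}
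$$
*The upper bound holds for all feasible allocations, and SIC attains it under every admissible labelling. The lower bound is attained by a sequence of equilibria with $\frac1K\sum_k|y_k-y^+|=o(1)$.*

*(b) The largest total utility of a feasible allocation, divided by $N$, converges in probability to*
$$
\frac{\gamma}{\sigma^2\beta}\int_0^\alpha E^\downarrow(x)\,e^{-U(x)}dx.\tag{8}
$$
*SIC attains this limit when users are decoded by increasing energy.*

*Proof.* See Appendix G.

The choice $\chi(y)=-y$ shows that the two schemes of [1] are the two extremes for the geometric mean of the utilities. It also shows that the levels $\theta x$ are infeasible w.h.p., at every positive load.

The choice $\chi(y)=e^{-y}$ shows that SIC is never behind equal powers in average inverse received power. The reversal reported in [1] for $\alpha<0.12$ therefore does not occur in the large system.

By (b), knowing the codes and the frequency responses does not raise the limiting total utility. The energies suffice.

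## VIII. Successive Interference Cancellation and Total Power

### A. A Criterion

Assume $\mathbb E[1/E_k]<\infty$. To save total power, the highest levels should go to the strongest channels. This order is the reverse of the one in Prop. 5(b).

Consider then the SIC allocation that decodes users by decreasing energy. Call it *power-optimal* if its total power, divided by the least total power of a feasible allocation, tends to $1$ in probability. For $0<v<T$, put
$$
p(v)=\frac{e^v}{E^\uparrow(X(v))},\qquad\Lambda(v)=p(v)+\int_v^Tr(u-v)\,p(u)\,du.
$$

**Proposition 6.** *SIC by decreasing energy is power-optimal if and only if $\Lambda$ agrees almost everywhere with a nonincreasing function.*

*Proof.* See Appendix H.

### B. Influence of the Number of Paths

Let the taps be i.i.d. $\mathcal{CN}(0,1/L)$ with $L\ge2$, so that $\mathbb E[1/E_k]<\infty$. Then $\ln E_k$ has the log-concave density
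$$
d(z)=\frac{L^L}{(L-1)!}\exp(Lz-Le^z).
$$
Its maximum is $d(0)$. By Stirling's bounds, $e^{-1/(12L)}\le d(0)/\sqrt{L/2\pi}\le1$. Let $H(z)=\int_z^\infty d$.

**Proposition 7.** *For this fading law, the following hold for SIC by decreasing energy.*

*(a) It is power-optimal if $\alpha\theta^2(1+d(0))\le1$.*

*(b) If it is power-optimal, then for every real $z$,*
$$
\alpha\theta\,d(z)\,\kappa\big(T-U(\alpha-\alpha H(z))\big)\le1.\tag{9}
$$
*In particular, for each $L$ it is not power-optimal when $\alpha$ is large enough.*

*(c) Let $\alpha_L=\theta^{-2}\sqrt{2\pi/L}$ and $0<\varepsilon<1$. For $L\ge L_0(\varepsilon,\beta)$, it is power-optimal for every $\alpha\le(1-\varepsilon)\alpha_L$ and for no $\alpha\ge(1+\varepsilon)\alpha_L$.*

*Proof.* See Appendix I.

### C. Equal Energies

When the energies do not fluctuate, both comparisons have closed forms at high load.

**Proposition 8.** *Suppose $E_k\equiv1$. Let $N\to\infty$ and then $\alpha\to\infty$.*

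*(a) The total utility per dimension of the best equilibrium increases to $\gamma/(2\sigma^2(\beta-R))$. That of the worst equilibrium is asymptotic to $\gamma\sigma^{-2}\alpha^2(1+\beta)^{-\alpha}$.*

*(b) The total power of SIC under an admissible labelling, divided by the least feasible total power, tends to*
$$
\frac\beta R\exp\Big(1+\frac{\mathrm{Li}_2(-\beta)}R\Big),\tag{10}
$$
*where $\mathrm{Li}_2$ is the dilogarithm.*

*Proof.* See Appendix J.

## IX. Numerical Results

We evaluate the asymptotic formulas at the value $\beta=6.48$ used in [1]. No simulations are involved.

Take Rayleigh paths and $\alpha=1/8$. By Prop. 7(a), SIC by decreasing energy is power-optimal for $2\le L\le586$. At $\alpha=1/2$ the same condition gives $2\le L\le17$.

At $\alpha=1/2$, it is not power-optimal for any $L\ge50$. To see this, take $z=0$ in (9). The median of a gamma law is below its mean, so $H(0)\le1/2$. By (3), the argument of $\kappa$ is then at most $0.3467$, and (9) requires $d(0)\le2.813$. But $d(0)\ge2.816$ for $L\ge50$.

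With equal energies, the ratio (10) is $1.75$, or $2.42$ dB. For this extra power, SIC reaches a total utility of $0.112\,\gamma/\sigma^2$ per dimension at high load, while that of equal powers tends to zero exponentially.

## X. Conclusion

The fixed-rate game for the optimum filter has many equilibria, but a lottery over SIC orders matches or improves each of them for all users. In the large system, the two schemes of [1] bound all other equilibria in the sense of (7). For Rayleigh paths, SIC ordered by energy minimizes total power only up to a load of order $L^{-1/2}$. Beyond that load, we have not determined the cheapest allocation, nor whether an order that uses the frequency responses can recover part of the loss.

## XI. Appendix

### A. Proof of Lemma 1

Since $\kappa(s)/\theta=1-\int_0^sf$, differentiation gives the first equivalence in (2). The second follows from $r=f+r*f$. Integrating this identity gives $\kappa/\theta+r*\kappa/\theta=1$. As $f\le\kappa/\theta$, we get $r\le1$.

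By (2), $\kappa*X=\psi$. Next, $\theta X'=\psi''+r*\psi''>0$, so (2) also gives $\kappa*X'=1-e^{-v}$ and $\theta(X'-f*X')=e^{-v}$. Using $\theta f=\kappa-\kappa^2$, we obtain
$$
\theta X'=1-\kappa^2*X'.
$$
Finally, $\kappa\le\theta$ on $[0,\infty)$ gives $0<\kappa^2*X'\le\min\{\theta,\theta^2X\}$ for $v>0$. ∎

### B. Uniform Random Matrix Estimates

Put $\mathbf b_k=\mathbf g_k/\sqrt{E_k}$ and $s_{nk}=|h_{nk}|^2/E_k$. Then $0\le s_{nk}\le L$, and $\sum_ns_{nk}=N$ for $N\ge L$. Given the channels, the $\mathbf b_k$ are independent $\mathcal{CN}(0,\mathbf D_k/N)$ vectors, where $\mathbf D_k=\mathrm{diag}(s_{1k},\dots,s_{Nk})$.

Let $\mathbf B(\mathbf q)=\sum_kq_k\mathbf b_k\mathbf b_k^H$ and $C(\mathbf q)=\ln\det(\mathbf I+\mathbf B(\mathbf q))$, so that $C_S=C(\mathbf q1_S)$. Write $V(\mathbf q)$ for (1) with $\rho_{nk}=q_ks_{nk}$. Define
$$
\Phi(\mathbf q,u)=\frac1N\sum_k\ln(1+q_ke^{-u})+\psi(u).
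$$
Its minimizer $u(\mathbf q)$ solves $1-e^{-u}=\frac1N\sum_kq_k/(e^u+q_k)$.

Let $\mathcal G$ be generated by the energies and the arbitrator's randomness. Changing the sign of one tap preserves the energy and the law of the taps. Hence, given $\mathcal G$, the $s_{nk}$ are independent in $k$ and have mean $1$. By Hoeffding's inequality,
$$
\max_n\Big|\frac1N\sum_kc_k(s_{nk}-1)\Big|=o(1),\tag{11}
$$
simultaneously for polynomially many uniformly bounded $\mathcal G$-measurable vectors $(c_k)$.

**Lemma 2.** *Fix $Q>0$. There are constants $c_0,c_1>0$ for which the following hold.*

*(a) W.h.p. $\|\sum_k\mathbf b_k\mathbf b_k^H\|\le c_0$. For each $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every Gram matrix of at most $\delta N$ of the $\mathbf b_k$ has its spectrum in $[e^{-\varepsilon},e^\varepsilon]$.*

*(b) W.h.p. $c_1\le\partial C/\partial y_k\le1$ for all $\mathbf q\in[0,Q]^K$ with $q_k\ge\beta/2$.*

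*(c) Uniformly on $[0,Q]^K$, $C(\mathbf q)=V(\mathbf q)+o(N)$. Moreover $V(\mathbf q)\le N\Phi(\mathbf q,u)$ for all $u$.*

*(d) If $\mathbf q\in[0,Q]^K$ is $\mathcal G$-measurable, then $C(\mathbf q)=N\Phi(\mathbf q,u(\mathbf q))+o(N)$.*

*(e) If $\mathbf q^{(1)},\dots,\mathbf q^{(K)}\in[0,Q]^K$ are $\mathcal G$-measurable and $q_k^{(k)}=0$, then*
$$
\max_k\big|\mathbf b_k^H(\mathbf I+\mathbf B(\mathbf q^{(k)}))^{-1}\mathbf b_k-e^{-u(\mathbf q^{(k)})}\big|=o(1).
$$

*Proof.* Expectations are over the codes, given the channels. The concentration and net arguments are standard; see [12].

(a) The matrix with columns $\mathbf b_k$ is a sum of $L$ terms. Each is the code matrix multiplied on both sides by diagonal contractions. The code matrix has norm at most $2+\sqrt\alpha$ w.h.p., which gives $c_0$.

For a fixed unit vector $\mathbf x$, the quantity $\|\sum_kx_k\mathbf b_k\|^2$ is a weighted sum of independent standard exponentials. The weights sum to $1$ and are at most $L/N$. By Bernstein's inequality, any fixed deviation from $1$ has probability at most $2e^{-cN}$. Take a $1/4$-net of the unit sphere on each support of size $\lfloor\delta N\rfloor$. These nets have $\exp(O(\delta\ln(1/\delta))N)$ points in all, so a union bound finishes the proof when $\delta$ is small.

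(b) The derivative is $q_k\mathbf b_k^H(\mathbf I+\mathbf B(\mathbf q))^{-1}\mathbf b_k$. It lies between $q_k\|\mathbf b_k\|^2/(1+c_0Q)$ and $1$.

(c) The map $\mathbf Y\mapsto\ln\det(\mathbf I+\mathbf Y\mathbf Y^H)$ is $\sqrt N$-Lipschitz in Frobenius norm. So $C(\mathbf q)$ is $\sqrt{LQ}$-Lipschitz in the standardized Gaussian entries, and
$$
\Pr(|C-\mathbb EC|>\varepsilon N)\le2e^{-c\varepsilon^2N^2}.
$$
A grid of mesh $\varepsilon$ in $[0,Q]^K$ has $e^{O(N)}$ points. The derivatives of $C$ and $\mathbb EC$ in each $q_k$ lie in $[0,2]$ w.h.p. Hence $C-\mathbb EC=o(N)$ uniformly, and Theorem 1 applies. For the inequality, take $\mathbf u$ constant in (1).

(d) At the constant vector $u_n=u=u(\mathbf q)$, the $n$-th partial derivative of the function in (1) is
$$
\frac1N\sum_k(1-s_{nk})\frac{q_k}{e^u+q_k}.
$$
This is $o(1)$ by (11). The function is convex and its minimizer has bounded coordinates. Thus $V(\mathbf q)\ge N\Phi(\mathbf q,u)-o(N)$. This estimate holds simultaneously for $K$ choices of $\mathbf q$.

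(e) Write $\mathbf q=\mathbf q^{(k)}$ and $u=u(\mathbf q)$. For $|\tau|\le1/(2L)$, let
$$
G(\tau)=\tfrac1N\mathbb E\ln\det(\mathbf I+\tau\mathbf D_k+\mathbf B(\mathbf q)).
$$
Then $|G''|\le4L^2$. Factor out $\mathbf I+\tau\mathbf D_k$ and apply Theorem 1 to the profile $q_js_{nj}/(1+\tau s_{nk})$. The test vector $u_n=u-\ln(1+\tau s_{nk})$, together with the proof of (d), gives
$$
G(\tau)\le\Phi(\mathbf q,u)+\tau e^{-u}+o(1)=G(0)+\tau e^{-u}+o(1).
$$
Taking small $\tau$ of both signs yields $G'(0)=e^{-u}+o(1)$, uniformly in $k$.

Now $G'(0)$ is the mean of $\frac1N\mathrm{tr}\,\mathbf D_k(\mathbf I+\mathbf B(\mathbf q))^{-1}$. This trace is $O(1/N)$-Lipschitz in the standardized Gaussian entries, so it concentrates. Given the other signatures, the quadratic form in (e) is a weighted sum of independent exponentials, with weights at most $L/N$ and mean equal to this trace. Bernstein's inequality and a union bound over $k$ complete the proof. ∎

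### C. Proof of Prop. 1

(a) The constraint for $S=\{k\}$ reads $e^{y_k}\|\mathbf b_k\|^2\ge1$. Lemma 2(a) then gives $y_k\ge-o(1)$.

Given $u\le u_0$, take $S=\{k:y_k<u\}$. On $S$ we have $q_k\le\beta e^{u_0}$, so Lemma 2(c) gives
$$
R|S|\le\sum_{k\in S}\ln(1+\beta e^{y_k-u})+N\psi(u)+o(N).
$$
This is the second inequality in (4). The first holds because $(\kappa*M)(u)=\frac1N\sum_kJ(u-\max\{y_k,0\})$.

(b) Let $q_k=\beta e^{y(k/N)}$. By concavity of the logarithm,
$$
\ln\Big(1+\frac{q_k}N\sum_ns_{nk}e^{-u_n}\Big)-R\ge-\frac1N\sum_ns_{nk}\,J(u_n-y(k/N)).
$$
For any $S$, let $\mathbf u$ be the minimizer that defines $V(\mathbf q1_S)$. Since $J\ge0$,
$$
V(\mathbf q1_S)-R|S|\ge\sum_n\Big[\psi(u_n)-\frac1N\sum_{k=1}^Ks_{nk}\,J(u_n-y(k/N))\Big].
$$
The $u_n$ lie in a fixed bounded interval, and $J$ is Lipschitz. Apply (11) on a grid of mesh $1/N$ in that interval. Each bracket then equals $\psi(u_n)-(\kappa*M_y)(u_n)+o(1)$. Hence $C_S\ge R|S|-o(N)$, uniformly in $S$.

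Now raise all levels by $\varepsilon$, and take $\delta$ from Lemma 2(a). If $|S|>\delta N$, then $C_S$ gains at least $c_1\varepsilon\delta N$, which exceeds the error w.h.p. If $|S|\le\delta N$, the Gram bound gives $C_S\ge|S|\ln(1+\beta e^\varepsilon e^{-\varepsilon})=R|S|$. ∎

### D. Proof of Prop. 2

Put $\bar q_k=\beta e^{U(k/N)}$, and let $\mathbf q^{(k)}$ be $\bar{\mathbf q}$ restricted to the indices $j<k$. At $u=U(k/N)$, (3) gives
$$
\frac1N\sum_{j<k}\frac{\bar q_j}{e^u+\bar q_j}=(\kappa*X')(u)+O(1/N)=1-e^{-u}+O(1/N).
$$
Since $\partial_u^2\Phi\ge e^{-u}$, we get $u(\mathbf q^{(k)})=U(k/N)+O(1/N)$. By Lemma 2(e), all SIC SINRs under $\bar{\mathbf q}$ are within a factor $1+\delta$ of $\beta$, with $\delta=o(1)$.

W.h.p. every $\mathbf B=\mathbf B(\mathbf q^{(k)})$ has norm at most $c=c_0\beta e^T$. Fix $t>1$. Then
$$
\mathbf I+t\mathbf B\preceq\frac{1+tc}{1+c}(\mathbf I+\mathbf B).
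$$
So if the exact SIC powers satisfy $q_j\le t\bar q_j$ for all $j<k$, then
$$
q_k\le(1+\delta)\frac{1+tc}{1+c}\,\bar q_k\le t\bar q_k,
$$
once $\delta$ is small enough in terms of $t$ and $c$. By induction, this holds for all $k$. For $t<1$ the matrix inequality is reversed, and the same induction gives $q_k\ge t\bar q_k$. ∎

### E. Proof of Prop. 3

The function $F(S)=C_S-R|S|$ is submodular, so its minimizers are closed under union and intersection.

User $k$ is served if and only if some $A\not\ni k$ satisfies $F(S)\ge F(A)$ for all $S\supseteq A$. Any minimizer that omits $k$ is such a set. Conversely, if $A$ is such a set and $S$ is a minimizer, then
$$
F(S\cap A)\le F(S)+F(A)-F(S\cup A)\le F(S).
$$
So $S\cap A$ is a minimizer that omits $k$. Thus $k$ is served exactly when
$$
\min_{S\ni k}F(S)\ge\min_{S\not\ni k}F(S).
$$

The right side does not depend on $P_k$. The left side is continuous and strictly increasing in $P_k$. It starts at the right side minus $R$ and tends to infinity. The unique best response therefore gives equality, which means that $k$ belongs to one minimizer and is absent from another. This holds for every $k$ if and only if $[K]$ and $\emptyset$ are both minimizers. ∎

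### F. Proof of Prop. 4

Use the coordinates $z_k=\ln P_k$. The feasible set is closed and nonempty. It is bounded below by the single-user constraints.

Fix a vector $\mathbf c$ with positive entries. The minimizers of $\mathbf c\cdot\mathbf z$ over the feasible set form a nonempty compact set. Let $\mathbf z$ be a minimizer of largest Euclidean norm. We claim that it is a SIC allocation.

Call $S$ *tight* if $C_S=R|S|$ at $\mathbf z$. If $S$ and $S'$ are tight, so are their union and intersection. The function $C_S+C_{S'}-C_{S\cup S'}-C_{S\cap S'}$ is nonnegative everywhere and vanishes at $\mathbf z$. Its gradient therefore vanishes there:
$$
\nabla C_S+\nabla C_{S'}=\nabla C_{S\cup S'}+\nabla C_{S\cap S'}.\tag{12}
$$

Let $\emptyset=S_0\subsetneq\dots\subsetneq S_m$ be a maximal chain of tight sets. Suppose $m<K$. Choose $\mathbf e\ne0$ orthogonal to $\nabla C_{S_1},\dots,\nabla C_{S_m}$. For any tight $S$, (12) gives
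$$
\nabla C_{S\cap S_i}-\nabla C_{S\cap S_{i-1}}=\nabla C_{(S\cap S_i)\cup S_{i-1}}-\nabla C_{S_{i-1}}.
$$
By maximality, $(S\cap S_i)\cup S_{i-1}$ equals $S_{i-1}$ or $S_i$, and $S\subseteq S_m$. Summing over $i$ shows that $\mathbf e\cdot\nabla C_S=0$.

By convexity of $C_S$, both points $\mathbf z\pm t\mathbf e$ satisfy every tight constraint. For small $t$ they also satisfy the other constraints. Their objective values average to the minimum, so both are minimizers. One of them has larger norm than $\mathbf z$, a contradiction. Hence $m=K$, which proves the claim.

Suppose that some feasible $\mathbf z'$ lay outside the closed convex set $\mathrm{conv}\{\ln\mathbf P^\pi\}+\mathbb R_+^K$. Separation would give $\mathbf c\ge0$ with $\mathbf c\cdot\mathbf z'<\min_\pi\mathbf c\cdot\ln\mathbf P^\pi$. A small perturbation makes $\mathbf c$ positive, contradicting the claim. This proves (6).

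By Jensen's inequality and (6),
$$
\sum_\pi\frac{\lambda_\pi}{P_k^\pi}\ge\exp\Big(-\sum_\pi\lambda_\pi\ln P_k^\pi\Big)\ge\frac1{P_k}.
$$
Equality for all $k$ forces $\mathbf P^\pi=\mathbf P$ on the support of $\lambda$. ∎

### G. Proof of Prop. 5

We use an elementary fact. Let $\xi=\xi_N$ be uniformly bounded on $[0,T]$. Let $c$ be a fixed nonnegative, nonincreasing, integrable function. Then
$$
\inf_{v\le T}\int_0^v\xi\ge-o(1)\quad\Longrightarrow\quad\int_0^Tc\,\xi\ge-o(1).\tag{13}
$$
For bounded $c$, write $c$ as a mixture of indicators of intervals $(0,v)$. The general case follows by truncation.

*Upper bound in (a).* For a feasible allocation, put $m=X-M$ and $\varphi=\kappa*m/\theta$ on $[0,T]$. Then $|m|\le\alpha$. By (3) and (4), $\varphi\ge-o(1)$. Since $0\le r\le1$, (2) gives
$$
\int_0^vm=\varphi(v)+(r*\varphi)(v)\ge-o(1).\tag{14}
$$
For $y\ge-o(1)$,
$$
\chi(y)\le\chi(T)-\int_0^T\chi'(v)\,1\{y\le v\}\,dv+o(1).\tag{15}
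$$
For $y\in[0,T]$ this is an equality without the error term. Sum (15) over the users. By (13) with $c=-\chi'$, we may replace $M$ by $X$. This gives the upper bound, and Prop. 2 shows that it is attained.

*Lower bound in (a).* Consider the constant allocation $y^+$. Lemma 2(d) and (5) give $C=KR+o(N)$. Lemma 2(e) gives every user a linear MMSE SINR of $\beta^++o(1)$, so $\partial C/\partial y_k=\theta^++o(1)$, uniformly in $k$.

At an equilibrium $C=KR$. Convexity in the levels therefore gives
$$
\sum_k(\theta^++o(1))(y_k-y^+)\le o(N).
$$
W.h.p. all $y_k\ge-1$, so $\sum_k|y_k-y^+|\le\sum_k(y_k-y^+)+2K(y^++1)$. It follows that $\frac1K\sum_ky_k\le y^++o(1)$. Jensen's inequality gives the bound.

To attain it, note that the constant level $y^++\varepsilon$ is feasible w.h.p. Among the feasible allocations below it, minimize $\sum_ky_k$. Each user then belongs to a tight set. So $[K]$ is tight, and the minimizer is an equilibrium. By Lemma 2(b),
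$$
c_1\sum_k(y^++\varepsilon-y_k)\le\varepsilon K+o(N).
$$
Let $\varepsilon\to0$ slowly. The levels are bounded, so the average of $\chi(y_k)$ tends to $\chi(y^+)$.

*Part (b).* Let $\mathcal E(x)=\int_0^xE^\downarrow$. Empirical quantile functions of integrable variables converge in $L^1$. Hence, uniformly in $v$,
$$
\frac1N\sum_{k:\,y_k\le v}E_k\le\mathcal E(M(v))+o(1).
$$
Apply (15) with $\chi(y)=e^{-y}$:
$$
\frac1N\sum_kE_ke^{-y_k}\le e^{-T}\mathcal E(\alpha)+\int_0^Te^{-v}\mathcal E(M(v))\,dv+o(1).
$$
By concavity, $\mathcal E(M)\le\mathcal E(X)-E^\downarrow(X)\,m$. So (13) and (14), with $c(v)=e^{-v}E^\downarrow(X(v))$, allow us to replace $M$ by $X$. The right side becomes $\int_0^\alpha E^\downarrow e^{-U}+o(1)$. By Prop. 2, this value is attained when $E_1\ge\dots\ge E_K$. ∎

### H. Proof of Prop. 6

Let $\Omega(x)=\int_x^\alpha dt/E^\uparrow(t)$ for $x\le\alpha$, and $\Omega(x)=0$ for $x>\alpha$. This function is convex. Define
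$$
\Pi(M)=\Omega(0)+\int_0^\infty e^v\,\Omega(M(v))\,dv.
$$
Label the users so that $E_1\le\dots\le E_K$, and measure total power in units of $N\sigma^2\beta$. The levels $y(k/N)$ of a nondecreasing profile $y\ge0$ then have limiting cost $\int_0^\alpha e^{y}/E^\uparrow=\Pi(M_y)$. By Prop. 2, SIC has limiting cost $\Pi(X)$.

If $m$ and $\varphi$ are related by (2), Fubini's theorem gives
$$
\int_0^Tp\,m=\int_0^T\Lambda\,\varphi'.\tag{16}
$$

*Sufficiency.* For any feasible allocation,
$$
e^{y_k}\ge1+\int_0^Te^v\,1\{y_k>v\}\,dv-o(1),\qquad\frac1N\sum_{k:\,y_k>v}\frac1{E_k}\ge\Omega(M(v))-o(1).
$$
Take $m=X-M$ and $\varphi$ as in Appendix G. By convexity, $\Omega(M)\ge\Omega(X)+m/E^\uparrow(X)$ on $(0,T)$. With (16), the cost is at least
$$
\Pi(X)+\int_0^T\Lambda\varphi'-o(1).
$$
Here $|\varphi'|\le2\alpha$ and $\varphi\ge-o(1)$, while $\Lambda$ is nonnegative and integrable. If $\Lambda$ is nonincreasing, (13) shows that the integral is at least $-o(1)$.

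*Necessity.* Suppose that $\Lambda$ is not almost everywhere nonincreasing. Then there is a smooth $\varphi\ge0$, compactly supported in $(0,T)$, with $\int\Lambda\varphi'<0$.

Put $m=\varphi'+r*\varphi'$ on $[0,\infty)$. It vanishes near $0$, and both $m$ and $m'$ are bounded because $r\le1$. By (3), $X'\ge1/\beta$. So for small $\varepsilon>0$, the function $X-\varepsilon m$ increases from $0$ to $\infty$. Its inverse on $[0,\alpha]$ is a profile with counting function $M_\varepsilon=\min\{X-\varepsilon m,\alpha\}$, and
$$
\kappa*M_\varepsilon\le\psi-\varepsilon\theta\varphi\le\psi.
$$

The function $\Omega$ is Lipschitz away from $0$ and differentiable outside a countable set. Dominated convergence and (16) give
$$
\Pi(M_\varepsilon)=\Pi(X)+\varepsilon\int_0^T\Lambda\varphi'+o(\varepsilon).
$$
Fix $\varepsilon$ with $\Pi(M_\varepsilon)<\Pi(X)$, and then $\varepsilon'>0$ with $e^{\varepsilon'}\Pi(M_\varepsilon)<\Pi(X)$. By Prop. 1(b), the profile raised by $\varepsilon'$ is feasible w.h.p. It is cheaper than SIC by a fixed factor. ∎

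### I. Proof of Prop. 7

Here $p$ is $C^1$ on $(0,T)$, $p(T-)=0$, and $p'$ is integrable near $T$. Hence
$$
\nu(v):=-\Lambda'(v)=-p'(v)-\int_v^Tr(u-v)\,p'(u)\,du
$$
is continuous on $(0,T)$ and integrable near $T$. By Prop. 6, power-optimality is equivalent to $\nu\ge0$.

Inverting as in (2), and then integrating, gives
$$
-p'(v)=\nu(v)-\int_v^Tf(u-v)\nu(u)\,du,\qquad p(v)=\frac1\theta\int_v^T\kappa(u-v)\nu(u)\,du.
$$
Let $z=\ln E^\uparrow(X(v))$, so that $X(v)=\alpha-\alpha H(z)$. Put
$$
\eta(v)=1-\frac{p'(v)}{p(v)}=\frac{X'(v)}{\alpha\,d(z)}.
$$
Using $\theta f=\kappa-\kappa^2$, and writing $\kappa$ for $\kappa(u-v)$, we obtain
$$
\nu(v)=\eta p-\frac1\theta\int_v^T\kappa^2\,\nu(u)\,du=(\eta-\theta)p+\frac1\theta\int_v^T(\theta-\kappa)\kappa\,\nu(u)\,du.\tag{17}
$$

(a) By (3) and the hypothesis,
$$
\eta\ge\frac{1-\theta^2\alpha}{\theta\alpha\,d(0)}\ge\theta.
$$
The last expression in (17) is then a Volterra equation with nonnegative data and a bounded nonnegative kernel. Its Neumann series converges in $L^1(v,T)$ for each $v>0$. Therefore $\nu\ge0$.

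(b) Suppose $\nu\ge0$. Since $\kappa(u-v)\ge\kappa(T-v)$, the first equality in (17) gives $\eta(v)\ge\kappa(T-v)$. Together with $\theta X'\le1$, this is (9).

Next, $\kappa(s)\ge\theta e^{-s}$ for $s\ge0$, and $T-v\le\beta\alpha H(z)$ because $X'\ge1/\beta$. So (9) implies
$$
\theta^2\alpha\,d(z)\,e^{-\beta\alpha H(z)}\le1\qquad\text{for all }z.\tag{18}
$$
By log-concavity, $d/H$ is nondecreasing and at least $-d'/d=L(e^z-1)$. For $\alpha>1$, choose $z$ with $\alpha H(z)=1$. As $\alpha\to\infty$, we have $z\to\infty$, and (18) fails.

(c) The first assertion follows from (a) and $d(0)\le\sqrt{L/2\pi}$.

For the second, let $\alpha\ge\alpha_0=(1+\varepsilon)\alpha_L$. Choose $z\ge0$ with $\alpha H(z)=\alpha_0H(0)$. Since $d/H$ is nondecreasing, $\alpha\,d(z)\ge\alpha_0\,d(0)$. The left side of (18) is thus at least $\theta^2\alpha_0\,d(0)\,e^{-\beta\alpha_0}$. This bound does not depend on $\alpha$, and it tends to $1+\varepsilon$ as $L\to\infty$. ∎

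### J. Proof of Prop. 8

We first estimate $q^+$. Since $\alpha\theta^+=1-e^{-u^+}<1$, the quantity $\alpha\ln(1+\beta^+)$ stays bounded as $\alpha\to\infty$. Then (5) gives in turn $u^+\to\infty$, $\alpha\beta^+\to1$ and $u^+-\alpha R\to0$. Hence $\alpha q^+\sim e^{\alpha R}$.

(a) Take Laplace transforms at $1$ in $\kappa*X'=1-e^{-v}$. Since $\int_0^\infty e^{-s}\kappa(s)\,ds=1-R/\beta$,
$$
\int_0^\infty e^{-U(x)}dx=\int_0^\infty e^{-v}X'(v)\,dv=\frac{\beta}{2(\beta-R)}.
$$
Insert this in (8). By (7) with $\chi(y)=e^{-y}$, the worst total utility per dimension is $\gamma\alpha/(\sigma^2q^+)$, which has the stated asymptotics.

(b) Use (4) at $u=u^+$, the bound $J(u-y_k)\ge R-\ln(1+q_ke^{-u})$, and Jensen's inequality. Comparison with (5) shows that every feasible allocation has $\frac1K\sum_kq_k\ge q^+-o(1)$. By Prop. 1(b), the least total power per dimension therefore tends to $\sigma^2\alpha q^+$.

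Let $\Delta(v)=X(v)-v/R$. By (2),
$$
\theta(\Delta-f*\Delta)=\frac{\ln(1+\beta e^{-v})}{R}-e^{-v}.
$$
The right side is a difference of decreasing integrable functions, and its integral is $-\mathrm{Li}_2(-\beta)/R-1$. The mean of $f$ is $R/\theta$. The key renewal theorem [13, Ch. XI] gives $R\Delta(v)\to-\mathrm{Li}_2(-\beta)/R-1$. Equivalently,
$$
U(x)-Rx\to1+\mathrm{Li}_2(-\beta)/R.
$$
The SIC power per dimension is $\sigma^2\beta\int_0^\alpha e^{U}$. Dividing it by $\sigma^2\alpha q^+\sim\sigma^2e^{\alpha R}$ gives (10). ∎

## References

[1] N. Bonneau, M. Debbah, E. Altman and A. Hjørungnes, "Non-atomic games for multi-user systems," arXiv:0707.0050, 2007.

[2] F. Meshkati, H. V. Poor, S. C. Schwartz and N. B. Mandayam, "An energy-efficient approach to power control and receiver design in wireless data networks," *IEEE Trans. Commun.*, vol. 53, 2005.

[3] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

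[4] R. Zhang, M. Mohseni and J. M. Cioffi, "On multiuser power region of fading multiple-access channel with multiple antennas," arXiv:0804.3259, 2008.

[5] S. Lasaulce, Y. Hayel, R. El Azouzi and M. Debbah, "Introducing hierarchy in energy games," arXiv:0903.2966, 2009.

[6] A. Suárez, M. Debbah, L. Cottatellucci and E. Altman, "Optimal decoding order under target rate constraints," *Proc. IEEE SPAWC*, 2007.

[7] R. R. Müller and S. Verdú, "Design and analysis of low-complexity interference mitigation on vector channels," *IEEE J. Sel. Areas Commun.*, vol. 19, 2001.

[8] G. Caire, S. Guemghar, A. Roumy and S. Verdú, "Maximizing the spectral efficiency of coded CDMA under successive decoding," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] S. Buzzi and H. V. Poor, "Power control algorithms for CDMA networks based on large system analysis," arXiv:0704.2375, 2007.

[10] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

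[11] W. Hachem, P. Loubaton and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, pp. 875–930, 2007.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.
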